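# Skeletons, trees of cubes and the isomorphic profile

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, at every sample size $N$, the Rademacher average of any class on whose differences the $L_q$ and $L_2$ norms are equivalent for some $q>2$. Up to constants that depend only on this equivalence, it is the sum of two terms. One is $\sqrt N$ times the largest gaussian width of a subclass of cardinality at most $2^N$. The other is the expected weight of the heaviest tree of coordinate cubes in a random coordinate projection of the class.

We use this to identify the obstruction to the isomorphic method. For nonnegative loss classes with an $L_p$–$L_1$ norm equivalence, $p>1$, trees of cubes are the only obstruction. For the excess squared loss of a convex class, under norm equivalence assumptions on the class and the noise, the gaussian term appears as well. Examples show that $q>2$ cannot be weakened to an $L_2$–$L_1$ equivalence, and that trees cannot be replaced by single cubes or boxes.

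## 1 Introduction

An oracle inequality bounds the risk of a function selected from the data by $A$ times the smallest risk in a class $F$, plus a remainder. It is exact if $A=1$ and non-exact if $A>1$. A basic way of proving such inequalities for empirical risk minimization is the isomorphic method of Bartlett and Mendelson [2]. Let $\sigma=(X_1,\dots,X_N)$ be an independent sample from a probability space $(\Omega,\mu)$, let $P_N$ be the empirical mean, and for a class $H$ and $\lambda>0$ put
$$\Delta_N(H,\lambda)=\mathbb E\sup_{\{h\in H:\ \mathbb Eh\ge\lambda\}}\Big|\frac{P_Nh}{\mathbb Eh}-1\Big| .$$
The level $\lambda$ at which this distortion becomes small is the *isomorphic profile* of $H$. For the loss class it yields the remainder in a non-exact inequality, and for the excess loss class the remainder in an exact one.

Mendelson [12] bounded both profiles for the squared loss and convex, symmetric, subgaussian classes, using the gaussian process indexed by the class. He then assumed that the local gaussian widths are attained, up to a constant, on subsets of controlled cardinality, called *skeletons*. Under that assumption and conditions on the target, he proved that his bound on the exact profile is sharp. He also showed that the coordinate projections
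$$P_\sigma F=\{(f(X_i))_{i=1}^N:f\in F\}$$
of a skeletal class contain extremal cubes. This confirmed, for such classes, the conjecture that the limits of the method have a geometric cause.

Without these assumptions, the empirical process can be much smaller or much larger than the gaussian one. We address three questions.

1. What is the order of the supremum of an empirical process, at a given sample size, if the class need not be subgaussian, convex or skeletal?
2. Is the failure of the isomorphic condition always explained by cubes?
3. What distinguishes the exact profile from the non-exact one?

In [12], skeletons are a hypothesis and cubes are its consequence. We will show that they are separate sources of oscillation and that, under a mild moment assumption, there is no third source.

**Definition 1.1** A class $H\subset L_2(\mu)$ is *$(q,L)$-regular* if $\|h-h'\|_{q}\le L\|h-h'\|_{2}$ for all $h,h'\in H$. If $(G_h)$ is the canonical gaussian process on $L_2(\mu)$, the *skeleton width* of order $k$ is
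$$w_k(H)=\sup\Big\{\mathbb E\sup_{h\in A}G_h:\ A\subset H,\ |A|\le 2^k\Big\}.$$

Recall that $V\subset\mathbb R^N$ *$t$-shatters* $I\subset\{1,\dots,N\}$ if there is $a\in\mathbb R^I$ such that, for every $\eta\in\{-1,1\}^I$, some $v\in V$ satisfies
$$\eta_i(v_i-a_i)\ge t\qquad\text{for all } i\in I.\tag{1.1}$$
We call $(I,a,t)$ a *cube* of dimension $|I|$ and side $t$. The combinatorial dimension $\mathrm{vc}(V,t)$ is the largest dimension of a cube of side $t$. The parameter we need allows a second cube to be placed at each vertex of the first, a third at each vertex of the second, and so on.

**Definition 1.2** A *tree of cubes* in $V$ is a finite rooted tree in which every internal node carries a triple $(I,a,t)$, with $I\neq\emptyset$, and has one child for each $\eta\in\{-1,1\}^I$. Every branch must satisfy two conditions.

1. Its sets $I$ are disjoint, and each is at least twice as large as the preceding one.
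2. A single $v\in V$ satisfies (1.1) at all of its internal nodes, $\eta$ being the child through which the branch passes.

The weight of a branch is $\sum t|I|$, and the weight of the tree is the smallest weight of a branch. Let $\tau(V)$ be the supremum of the weights of trees of cubes in $V$, and set $\tau_N(H)=\mathbb E\,\tau(P_\sigma H)$.

Let $(\varepsilon_i)$ be independent random signs, independent of $\sigma$, and put $R_N(H)=\mathbb E\sup_{h\in H}\sum_{i=1}^N\varepsilon_ih(X_i)$. Our main result answers Question (1).

**Theorem A.** *Given $q>2$ and $L\ge1$, there are constants $c_1,c_2>0$, depending only on $q$ and $L$, such that for every $(q,L)$-regular class $H$ and every $N\geq 1$,*
$$c_1\big(\sqrt N\,w_N(H)+\tau_N(H)\big)\le R_N(H)\le c_2\big(\sqrt N\,w_N(H)+\tau_N(H)\big).$$

There are no logarithmic factors, and nothing is assumed about an envelope, convexity or the size of $H$. The first term depends only on the $L_2$ metric. Thus, when the Rademacher average of a regular class is much larger than its gaussian counterpart, the excess is carried by a tree of cubes in the sample.

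For the isomorphic profile of a nonnegative class the gaussian term is not needed.

**Theorem B.** *Given $p>1$ and $L\ge1$, there are constants $c,\kappa>0$, depending only on $p$ and $L$, with the following property. Let $H$ be a class of nonnegative functions such that $\|h\|_p\le L\,\mathbb Eh$ for every $h\in H$. Then*
$$\tfrac12\Big(N\sup_{h\in H}\mathbb Eh+\tau_N(H)\Big)\le\mathbb E\sup_{h\in H}\sum_{i=1}^Nh(X_i)\le c\Big(N\sup_{h\in H}\mathbb Eh+\tau_N(H)\Big).$$
*Moreover, if $\lambda>0$ and $\theta=N^{-1}\tau_N(\{h/\mathbb Eh:\mathbb Eh\ge\lambda\})$, then*
$$\theta/2\le\Delta_N(H,\lambda)\le c\big(\theta+(\theta+1/N)^\kappa\big).$$

Hence, for large $N$, the distortion is bounded away from zero precisely when the normalized class has trees of expected weight at least proportional to $N$. The loss and the base class are otherwise arbitrary. For the squared loss, the hypothesis is an $L_q$–$L_2$ equivalence on the functions $f(X)-Y$ for some $q>2$. This answers Question (2), provided that cubes are arranged in trees. With single cubes the answer is negative, even for convex, symmetric, subgaussian classes (Proposition 6.2).

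Turning to Question (3), let $F$ be convex, let $f^*$ minimize $\mathbb E(f(X)-Y)^2$ in $F$, and put $\xi=f^*(X)-Y$. Let $\mathcal L_f=(f(X)-Y)^2-\xi^2$ and $\mathcal L_F=\{\mathcal L_f:f\in F\}$. Following [12], consider the normalized classes
$$W_\lambda=\Big\{\frac{f-f^*}{\mathbb E\mathcal L_f}:\mathbb E\mathcal L_f\ge\lambda\Big\}\cup\{0\},\qquad Q_\lambda=\Big\{\frac{(f-f^*)^2}{\mathbb E\mathcal L_f}:\mathbb E\mathcal L_f\ge\lambda\Big\}\cup\{0\},$$
and set
$$\Phi_N(\lambda)=\frac{\|\xi\|_2\,w_N(W_\lambda)}{\sqrt N}+\frac{\tau_N(\xi W_\lambda)+\tau_N(Q_\lambda)}N .$$

**Theorem C.** *Given $q>2$ and $L\geq1$, there are constants $c_1,c_2,\kappa>0$, depending only on $q$ and $L$, with the following property. Let $F$ be convex and $(q,L)$-regular, and assume that*
$$L^{-1}\|\xi u\|_q\le\|\xi\|_2\|u\|_2\le L\|\xi u\|_2\qquad\text{for all }u\in F-F.\tag{1.2}$$
*Then for every $N$ and every $\lambda>0$,*
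$$c_1\Phi_N(4\lambda)-N^{-1/2}\le\Delta_N(\mathcal L_F,\lambda)\le c_2\big(\Phi_N(\lambda)+(\Phi_N(\lambda)+1/N)^\kappa\big).$$

Condition (1.2) holds, with a suitable constant, if $\xi\in L_q$ is independent of $X$. By the Hölder and Paley–Zygmund inequalities, it also holds if $F$ is $(2q,L)$-regular, $\xi\in L_{2q}$ and $\Pr(|\xi|\le x\|\xi\|_2)\le Lx$ for all $x>0$. The latter case includes the assumptions of the lower bound in [12], with no need for a skeleton.

Note that Theorems B and C determine a small distortion up to a power, and so determine the profile up to a change in the tolerance. They describe the isomorphic method, not the best possible learning procedure.

Let us compare these results with earlier work. Combining a gaussian condition with a random one goes back to the work of Giné and Zinn [7] and Talagrand [17, 18] on the central limit theorem. For classes of sets the random condition is combinatorial, and those asymptotic results are the closest ancestors of Theorem A.

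At a fixed sample size, the Bernoulli theorem [3] (see [10] for a recent proof) and the decomposition theorem for empirical processes [4, 19] give two-sided descriptions that require no moment assumption. They assert that the class *can be split* into a part controlled by chaining and a part with no cancellation. Park and Pham [15] proved that large values of the second part admit a small cover. Under norm equivalence, Theorems A and B replace the unknown splitting and cover by explicit parameters of the class itself.

The chaining bounds of [12, 13] and the combinatorial bounds of [14, 16] cannot be reversed in general. The gap between Rademacher and gaussian complexities under norm equivalence is the starting point of [1], and Theorem A identifies its source.

Several ideas are borrowed. Trees whose nodes are shattered sets of growing size appear in [5], and taking the lightest branch is modelled on the trees of majorizing measure theory [19]. The splitting of chaining increments into peaky and regular parts is from [12, 13]. Choosing a function from one part of a sample, so that it is independent of the rest, is the sample compression argument of [9]; a related canonical choice drives [15].

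The new step is in Section 3. Suppose that one function has improbably large values on a set $I$ of sample points. For each small $J\subset I$ we select a function that is large on $J$, without looking at $I\setminus J$. It is then small on a proportion of $I\setminus J$, and these functions produce a cube. We make the selection so that the peaks available outside $I$ are preserved, which lets us repeat the construction at every vertex. Theorem A is proved in Section 4, and Theorems B and C in Section 5. Section 6 contains the examples.

## 2 Notation

We write $A\lesssim B$ if $A\le CB$, and $A\sim B$ if also $B\lesssim A$. Within a proof, constants may depend on the parameters named in the statement, and $C$ may change from line to line. The $L_p$ norm is $\|\cdot\|_p$ and the $\ell_p^N$ norm is $|\cdot|_p$. For $V\subset\mathbb R^N$ put $b(V)=\mathbb E\sup_{v\in V}\sum_i\varepsilon_iv_i$, so that $R_N(H)=\mathbb E\,b(P_\sigma H)$.

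As in [19], expected suprema, and also $\tau_N$, are understood as suprema over finite subclasses. For countable classes this is the usual meaning. We may therefore prove estimates for finite classes only.

We use symmetrization (see [8]) in the following form. If $Z=\mathbb E\sup_{h\in H}|\sum_i(h(X_i)-\mathbb Eh)|$, then
$$R_N(H)\le2Z+\sqrt N\sup_{h,h'\in H}|\mathbb Eh-\mathbb Eh'|,\qquad Z\le4R_N(H)+2\sqrt N\inf_{h\in H}\|h\|_2.\tag{2.1}$$

### 2.1 Chaining

An admissible sequence of a metric space $(H,d)$ is an increasing sequence of partitions $(\mathcal A_j)_{j\geq0}$ with $|\mathcal A_0|=1$ and $|\mathcal A_j|\le2^{2^j}$. Let $A_j(h)$ be the cell containing $h$, and define the truncated functional
$$\gamma^{(k)}(H,d)=\inf\sup_{h\in H}\sum_{\{j:\,2^j\le k\}}2^{j/2}\operatorname{diam}A_j(h),$$
where the infimum is over admissible sequences. By the majorizing measures theorem [19], $\gamma^{(\infty)}(H)\sim\mathbb E\sup_{h\in H}G_h$ for finite subsets of a Hilbert space.

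**Lemma 2.1** *If $H\subset L_2$ is finite and $1\le k\le N$ are integers, then $\gamma^{(k)}(H,L_2)\lesssim w_k(H)$ and $w_N(H)\lesssim\sqrt{N/k}\,\gamma^{(k)}(H,L_2)$.*

**Proof.** Select a set $A$ of $\min\{2^k,|H|\}$ points of $H$, each as far as possible from its predecessors, and let $e=\max_h\operatorname{dist}(h,A)$. If $e>0$, then $A$ is $e$-separated and has $2^k$ points, so $e\sqrt k\lesssim w_k(H)$ by Sudakov's minoration. Pull an optimal admissible sequence of $A$ back to $H$ by a nearest point map. Diameters grow by at most $2e$, and so $\gamma^{(k)}(H)\lesssim\gamma^{(\infty)}(A)+e\sqrt k\lesssim w_k(H)$.

For the second claim, let $A\subset H$ have at most $2^N$ points and let $j_0=\lfloor\log_2k\rfloor$. Given an admissible sequence of $H$, partition $A$ by the trace of $\mathcal A_{\min\{j,j_0\}}$ while $2^j\le N$, and into singletons afterwards. This gives $\gamma^{(\infty)}(A)\lesssim\sqrt{N/k}\,\gamma^{(k)}(H)$. ∎

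**Theorem 2.2** [3] *Every finite $V\subset\mathbb R^N$ is contained in a sum $V_1+V_2$ for which $\sup_{x\in V_1}|x|_1\lesssim b(V)$ and $\gamma^{(\infty)}(V_2,\ell_2^N)\lesssim b(V)$.*

### 2.2 Cubes and trees

**Lemma 2.3** *Let $V\subset\mathbb R^N$ be finite.*

1. $\tau(V)\le b(V)$.
2. *If $\varphi:\mathbb R\to\mathbb R$ is nondecreasing and 1-Lipschitz and is applied to each coordinate, then $\tau(\varphi(V))\le\tau(V)$.*
3. $\sup_t t\,\mathrm{vc}(V,t)\le\tau(V)\le\log_2(N+1)\sup_tt\,\mathrm{vc}(V,t)$.

**Proof.** Given a tree, follow the branch dictated by the signs $(\varepsilon_i)$, and let $v$ be a vector assigned to that branch. Each triple $(I,a,t)$ is determined before the signs on $I$ are read, so the sum of $\varepsilon_ia_i$ along the branch has mean zero. Given the branch, the unread signs are still independent and symmetric. Hence, by (1.1), $\mathbb E\sum_i\varepsilon_iv_i$ is at least the weight of the tree.

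For (2), the half-lines $\{\varphi\ge a_i+t\}$ and $\{\varphi\le a_i-t\}$ are at distance at least $2t$, so a tree in $\varphi(V)$ becomes a tree in $V$ after changing its centres. For (3), a cube is a tree, and a branch has at most $\log_2(N+1)$ internal nodes. ∎

**Theorem 2.4** [14] *There are absolute constants $c_0,C>0$ such that, for $0<u<1$, every $Z\subset[-1,1]^n$ has a $u\sqrt n$-net in $\ell_2^n$ of cardinality at most $(2/u)^{C\,\mathrm{vc}(Z,c_0u)}$.*

The maximal inequality for finitely many Bernoulli sums then gives, for $0<u\le1$,
$$b(Z)\le un+C\sqrt{n\,\mathrm{vc}(Z,c_0u)\log(2/u)}.\tag{2.2}$$

The next lemma is a variant of Elton's theorem [6].

**Lemma 2.5** *For every $0<\alpha<1$ there is $c=c(\alpha)\in(0,1)$ with the following property. Suppose that for each $J\subset\{1,\dots,n\}$ a vector $z^J\in[0,1]^n$ equals $1$ on $J$, and that it has at least $\alpha n$ zero coordinates whenever $|J|\le\alpha n$. Then $Z=\{z^J\}$ satisfies $\mathrm{vc}(Z,c)\ge cn$.*

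**Proof.** Let $(\delta_i)$ be independent selectors with mean $\alpha/2$ and let $J=\{i:\delta_i=1\}$. Since $z^J=1$ on $J$,
$$\sum_i(\delta_i-\tfrac\alpha2)z_i^J=\sum_i(\delta_i-\tfrac\alpha2)+\frac\alpha2\sum_i(1-z^J_i).$$
As $\Pr(|J|\le\alpha n)\ge1/2$, the expectation is at least $\alpha^2n/4$. If $(\delta_i')$ is an independent copy, it is also at most $\mathbb E\sup_{z\in Z}\sum_i\varepsilon_i|\delta_i-\delta_i'|z_i\le b(Z)$. Apply (2.2) with $u=\alpha^2/8$. ∎

## 3 The peaks of a coordinate projection

Fix $1<\rho<q$. Let $B\geq2$ be a power of $2$, to be chosen in terms of $\rho$ and $q$. Put $n_s=B^s$, and let $S$ be the largest integer for which $n_0+\dots+n_S\le N$. Thus $N\le2Bn_S$.

Let $H$ be a finite class, and for $0\le s\le S$ let $\mathcal B_s$ be a partition of $H$ into at most $2^{n_s}$ cells. Assume that each $A\in\mathcal B_s$ is assigned a function $\pi_A$ and a number $\delta_A$, with $\|h-\pi_A\|_q\le\delta_A$ for $h\in A$. Write $\pi_sh$ and $\delta_s(h)$ for those assigned to the cell of $h$, and define
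$$\Lambda=\max_{h\in H}\sum_{s=0}^Sn_s\Big(\frac N{n_s}\Big)^{1/\rho}\delta_s(h),\qquad U=\max_{h,\,(I_s)}\ \sum_{s=0}^Sn_s\min_{i\in I_s}|(h-\pi_sh)(X_i)|.$$
The second maximum is over $h\in H$ and disjoint sets $I_s\subset\{1,\dots,N\}$ with $|I_s|=n_s$.

**Theorem 3.1** *For every $1<\rho<q$ there are $B$ and $C$ such that, in the above setting and for every $u\ge1$, with probability at least $1-Cu^{-\rho}$,*
$$U\le C\big(\tau(P_\sigma H)+u\Lambda\big).$$
*In particular, $\mathbb EU\lesssim\tau_N(H)+\Lambda$.*

**Proof.** We may assume that $\Lambda>0$. Fix $\beta\in(\rho/q,1)$, put $\alpha=(1-\beta)/2$, and let $c=c(\alpha)$ be given by Lemma 2.5. Choose $\vartheta\in(0,1)$ with $1+2\vartheta\le\beta q/\rho$, an integer $m\ge1/c$, and $B\ge\max\{2/c,4/\vartheta\}$.

Let $K$ be larger than a suitable constant $K_0\ge2$, and put $y=K\Lambda$. We claim that with probability at least $1-CK^{-\rho}$,
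$$U>4y\quad\Longrightarrow\quad\tau(P_\sigma H)\ge c^2y/4.\tag{3.1}$$
For $u>K_0$, the theorem follows by applying (3.1) to all $K=2^ju$, $j\geq0$: if $U>4u\Lambda$, use the largest $j$ for which $U>4y$. For $u\le K_0$ it suffices to enlarge $C$. The bound on $\mathbb EU$ follows by integration, because $\rho>1$.

*Step 1: marks.* Let
$$T_s=\{2^jy/N:\ j\ge0,\ 2^j\le2N/n_s\}.$$
Then $|T_s|\le\log_2(4N/n_s)$ and $\max T_s>y/n_s$. A *mark* of $h$ at stage $s$ is a triple $(I,\eta,t)$, with $|I|=n_s$, $\eta\in\{-1,1\}^I$ and $t\in T_s$, such that
$$t\ge K(N/n_s)^{1/\rho}\delta_s(h)\quad\text{and}\quad\eta_i(h-\pi_sh)(X_i)\ge t\ \text{ for all }i\in I.$$
Its value is $n_st$. Let $U_s(h,E)$ be the largest total value of a family of marks of $h$, at most one at each of the stages $s,\dots,S$, whose sets are disjoint and avoid $E$. Put $U_{S+1}=0$. Observe that $U_s(h,E)$ depends only on $(X_i)_{i\notin E}$.

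If $U>4y$, then
$$\max_hU_0(h,\emptyset)\ge y.\tag{3.2}$$
Indeed, take $h$ and $(I_s)$ attaining $U$, and let $u_s$ be the corresponding minima. Discard the stages at which $u_s<K(N/n_s)^{1/\rho}\delta_s(h)$ or $u_s<y/N$. This reduces $\sum n_su_s$ by at most $2y$. Round the remaining $u_s$ down to $T_s$. Either one of them becomes $\max T_s$, giving a mark of value larger than $y$, or each loses at most a factor of $2$.

*Step 2: records and champions.* Let $\varphi_t(x)=\min\{1,(2x/t-1)_+\}$. The *pattern* of $h\in A$ on $(A,I,\eta,t)$ is the vector
$$\Big(\varphi_t\big(\eta_i(h-\pi_A)(X_i)\big)\Big)_{i\in I},$$
with each coordinate rounded down to a multiple of $1/m$.

An *entry* at stage $r$ is either a cell $A\in\mathcal B_r$ alone, or a tuple $(A,I,\eta,t,z)$ in which $A\in\mathcal B_r$, $|I|=n_r$, $\eta\in\{-1,1\}^I$, $t\in T_r$ and $z\in\{0,1/m,\dots,1\}^I$. A *record* $\omega$ of length $s$ has one entry at each stage $r<s$, and its sets $I$ are disjoint. Let $E_\omega$ be their union. Let $H_\omega$ consist of the functions that belong to all the cells of $\omega$ and have all of its patterns $z$. The collection of records is deterministic, and $H_\omega$ depends only on $(X_i)_{i\in E_\omega}$.

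A *test* at stage $s$ consists of:

- a record $\omega$ of length $s$ and a cell $A\in\mathcal B_s$;
- a set $I$ of cardinality $n=n_s$, disjoint from $E_\omega$, with signs $\eta\in\{-1,1\}^I$ and a subset $J\subset I$;
- a number $t\in T_s$ with $t\ge K(N/n)^{1/\rho}\delta_A$.

Its *candidates* are the functions $g\in H_\omega\cap A$ for which $\eta_i(g-\pi_A)(X_i)\ge t$ for all $i\in J$. If there are candidates, the *champion* is the one that maximizes $U_{s+1}(g,E_\omega\cup I)$, with ties broken by a fixed ordering of $H$. The test *fails* if it has a champion $g$ and $|(g-\pi_A)(X_i)|>t/2$ for at least $\beta n$ indices $i\in I\setminus J$.

*Step 3: no test fails.* The existence and the identity of the champion do not depend on $(X_i)_{i\in I\setminus J}$. Condition on all the other sample points. By Markov's inequality, each $i\in I\setminus J$ satisfies $|(g-\pi_A)(X_i)|>t/2$ with probability at most $(2/K)^q(n/N)^{q/\rho}$, independently. Hence a given test fails with probability at most
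$$2^n(2/K)^{\beta qn}(n/N)^{\beta qn/\rho}\le(CK^{-\rho})^n(n/N)^{(1+2\vartheta)n}.\tag{3.3}$$

Since $\binom N{n_r}\le(eN/n_r)^{n_r}$ and $\log_2(4x)\le Cx^\vartheta$ for $x\geq1$, there are at most $C^{n_r}(N/n_r)^{(1+\vartheta)n_r}$ entries at stage $r$. Moreover,
$$\sum_{r<s}n_r\le2n/B\le\vartheta n/2\quad\text{and}\quad\sum_{r<s}n_r\log(n/n_r)\le Cn.$$
Thus there are at most $C^n(N/n)^{\vartheta n}$ records of length $s$, and at most $C^n(N/n)^{(1+2\vartheta)n}$ tests at stage $s$. By (3.3), the probability that some test fails is at most $\sum_s(CK^{-\rho})^{n_s}\lesssim K^{-\rho}$, provided that $K_0$ is large enough.

*Step 4: construction of the tree.* Fix a sample on which no test fails. We prove the following by downward induction on $s$.

> If $\omega$ has length $s$ and $H_\omega\neq\emptyset$, then $P_\sigma H_\omega$ has a tree of cubes that avoids $E_\omega$, whose cubes have dimension at least $cn_s$, and whose weight is at least $(c^2/4)\max_{h\in H_\omega}U_s(h,E_\omega)$.

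For $s=S+1$ take the tree with a single node. For $s\le S$, let $h$ attain the maximum, let $A\in\mathcal B_s$ be its cell, and fix an optimal family of marks. If this family has no mark at stage $s$, append the entry $A$ to $\omega$ and use the induction hypothesis.

Otherwise, let $(I,\eta,t)$ be that mark and put $n=n_s$. For every $J\subset I$, the function $h$ is a candidate in the test $(\omega,A,I,\eta,J,t)$. So the champion $g_J$ exists, and
$$U_{s+1}(g_J,E_\omega\cup I)\ge U_{s+1}(h,E_\omega\cup I)\ge U_s(h,E_\omega)-nt.\tag{3.4}$$
Let $z^J$ be the pattern of $g_J$ on $(A,I,\eta,t)$. It equals $1$ on $J$. Since the test does not fail, it has at least $(1-\alpha-\beta)n=\alpha n$ zeros when $|J|\le\alpha n$. By Lemma 2.5, these patterns $c$-shatter a set $I'\subset I$ with $|I'|\ge cn$, around some centre $a$.

Let $\omega_J$ be $\omega$ followed by the entry $(A,I,\eta,t,z^J)$, so that $g_J\in H_{\omega_J}$. For *every* $g\in H_{\omega_J}$, the number $\varphi_t(\eta_i(g-\pi_A)(X_i))$ is at least $a_i+c$ if $z^J_i\ge a_i+c$, and is at most $a_i$ if $z_i^J\le a_i-c$. Since $\varphi_t$ is nondecreasing and $(2/t)$-Lipschitz, these two conditions place $g(X_i)$ in opposite half-lines at distance at least $ct/2$. The half-lines do not depend on $J$.

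We have therefore found a cube on $I'$, of side $ct/4$, each of whose sign conditions (1.1) holds on an entire set $P_\sigma H_{\omega_J}$. Make this cube the root, and attach to each child the tree that the induction hypothesis gives for the corresponding $\omega_J$. Those trees avoid $E_\omega\cup I$, and their cubes have dimension at least $cBn\ge2|I'|$. By (3.4), every branch has weight at least
$$cn\cdot\frac{ct}4+\frac{c^2}4\big(U_s(h,E_\omega)-nt\big)=\frac{c^2}4U_s(h,E_\omega).$$
This completes the induction. The case $s=0$ and (3.2) give (3.1). ∎

We will use $U$ through the following greedy construction. Given $h$ and $\sigma$, choose $I_0,\dots,I_S$ successively, letting $I_s$ consist of the $n_s$ unused indices at which $|(h-\pi_sh)(X_i)|$ is largest. Let $u_s$ be the smallest of these $n_s$ values and put $E_s=I_0\cup\dots\cup I_s$. Then
$$\sum_sn_su_s\le U,\qquad|E_s|\le2n_s,\qquad|(h-\pi_sh)(X_i)|\le u_s\ \text{ for }i\notin E_s.\tag{3.5}$$
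Set $s(i)=0$ on $I_0$, $s(i)=s-1$ on $I_s$ for $s\ge1$, and $s(i)=S$ outside $E_S$. As $|I_0|=1$ and $N\le2Bn_S$,
$$\sum_{i=1}^N|(h-\pi_{s(i)}h)(X_i)|\le u_0+\sum_{s=1}^Sn_su_{s-1}+Nu_S\le3BU.\tag{3.6}$$

## 4 Bounds on empirical processes

### 4.1 Decomposition of coordinate projections

The upper estimate does not require norm equivalence if the chaining functional is computed in $L_q$.

**Theorem 4.1** *For every $q>2$ there is a constant $C$ such that every finite $H\subset L_q$ satisfies*
$$R_N(H)\le C\big(\sqrt N\,\gamma^{(N)}(H,L_q)+\tau_N(H)\big).$$

**Proof.** We apply Section 3 with $\rho=2$. Take an optimal admissible sequence $(\mathcal A_j)$, and let $\mathcal B_s=\mathcal A_j$ for $2^j=n_s$. Choose $\pi_A\in A$ and let $\delta_A$ be the $L_q$ diameter of $A$. Then $\Lambda\le\sqrt N\gamma^{(N)}(H,L_q)$, and $\pi_0h$ does not depend on $h$.

For $s\ge1$ and $A\in\mathcal B_s$, let $A'\in\mathcal B_{s-1}$ contain $A$. Write $P_\sigma(\pi_A-\pi_{A'})=x^A+z^A$, where $x^A$ retains the $n_s$ coordinates of largest absolute value. Let $K=K(\sigma)\geq 0$ be the smallest number such that, for all $s$, $A$ and $i>n_s$, the $i$-th largest absolute coordinate of $x^A+z^A$ is at most $K\delta_{A'}(N/i)^{1/q}$. Since $\|\pi_A-\pi_{A'}\|_q\le\delta_{A'}$, for $x\ge4$ we have
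$$\Pr(K>x)\le\sum_s2^{n_s}\sum_{i>n_s}\binom Ni\Big(\frac i{Nx^q}\Big)^i\le\sum_s2^{n_s}\sum_{i>n_s}(e/x^q)^i\lesssim x^{-q}.$$
Hence $\mathbb EK\lesssim1$. Because $q>2$,
$$|z^A|_2\lesssim K\sqrt N\,\delta_{A'}.\tag{4.1}$$
Next, let $\Theta\ge0$ be the smallest number for which $\sum_i\varepsilon_iz_i^A\le\Theta\sqrt{n_s}\,|z^A|_2$ for all $s$ and $A$. By Hoeffding's inequality, $\Pr_\varepsilon(\Theta>x)\le\sum_s2^{n_s}e^{-x^2n_s/2}$, so $\mathbb E_\varepsilon\Theta\lesssim1$ for every $\sigma$.

Fix $h$ and use the greedy construction. For $1\le s\le S$, we have $s(i)\ge s$ if and only if $i\notin E_s$. By (3.6),
$$\sum_i\varepsilon_i(h-\pi_0h)(X_i)\le3BU+\sum_{s=1}^S\sum_{i\notin E_s}\varepsilon_i(\pi_sh-\pi_{s-1}h)(X_i).$$
Let $A\in\mathcal B_s$ be the cell of $h$. By (3.5), the coordinates of $x^A$ outside $E_s$ are bounded by $u_s+u_{s-1}$. Also $\sum_{i\in E_s}|z^A_i|\le\sqrt{2n_s}\,|z^A|_2$. Thus the $s$-th inner sum is at most
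$$n_s(u_s+u_{s-1})+(\Theta+\sqrt2)\sqrt{n_s}\,|z^A|_2.$$
Summing over $s$, and using (3.5), (4.1) and $n_s=Bn_{s-1}$, we obtain
$$\sup_{h\in H}\sum_i\varepsilon_i(h-\pi_0h)(X_i)\lesssim U+(1+\Theta)K\Lambda.$$
Take expectations and apply Theorem 3.1. ∎

### 4.2 Bernoulli processes indexed by random projections

The next estimate is the counterpart, for regular classes, of Theorem 4.13 in [12]. With heavy tails, $P_\sigma$ need not be an isomorphism on a skeleton. Theorem 2.2 lets us work with a lower bound on distances alone, which is obtained by a small-ball argument as in [11].

**Theorem 4.2** *For every $q>2$ and $L\geq1$ there is $c>0$ such that every $(q,L)$-regular class satisfies $R_N(H)\ge c\sqrt N\,w_N(H)$.*

**Proof.** By the Paley–Zygmund inequality, there is $\nu=\nu(q,L)\in(0,1]$ such that $\Pr(|u|\ge\|u\|_2/2)\ge\nu$ for all $u\in H-H$. Put $k=\max\{1,\lfloor\nu N/32\rfloor\}$. Lemma 2.1 gives $w_N(H)\lesssim w_k(H)$. It therefore suffices to show that $R_N(A)\gtrsim\sqrt N\,w_k(A)$ for every $A\subset H$ with $|A|\le2^k$.

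If $\nu N<32$, then $A=\{h,h'\}$ and $R_N(A)\ge\|h-h'\|_1/2\ge\nu\|h-h'\|_2/4$, which is enough.

Otherwise, by a binomial estimate, the following holds with probability at least $1-4^ke^{-\nu N/8}\ge1/2$: every $u\in A-A$ satisfies $|u(X_i)|\ge\|u\|_2/2$ for at least $\nu N/2$ indices. Fix such a sample, put $b=b(P_\sigma A)$, and write $P_\sigma h=x_h+y_h$ with $x_h\in V_1$ and $y_h\in V_2$ as in Theorem 2.2.

For $h,h'\in A$, one of the vectors $x_h-x_{h'}$ and $y_h-y_{h'}$ has at least $\nu N/4$ coordinates of absolute value at least $\|h-h'\|_2/4$. Hence
$$\|h-h'\|_2\lesssim\frac bN+\frac{|y_h-y_{h'}|_2}{\sqrt N}.$$
Pull an almost optimal admissible sequence of $V_2$ back to $A$ by the map $h\mapsto y_h$. By Lemma 2.1,
$$w_k(A)\lesssim\gamma^{(k)}(A,L_2)\lesssim\frac{\sqrt k\,b}N+\frac{\gamma^{(\infty)}(V_2,\ell_2^N)}{\sqrt N}\lesssim\frac b{\sqrt N}.$$
Since $b(P_\sigma A)\ge0$ on every sample, the claim follows by integration. ∎

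**Proof of Theorem A.** All three quantities are unchanged if a fixed function is subtracted from the class, so we may assume that $H\subset L_q$. The lower estimate follows from Theorem 4.2 and Lemma 2.3(1). The upper one follows from Theorem 4.1, because $\gamma^{(N)}(H,L_q)\le L\gamma^{(N)}(H,L_2)\lesssim w_N(H)$ by Lemma 2.1. ∎

### 4.3 The quadratic process

With more than four moments and a small-ball condition, Theorem A gives a two-sided version of the bound on the quadratic process in [12]. Put $F^2=\{f^2:f\in F\}$.

**Corollary 4.3** *Let $q>4$, and let $F$ be convex and symmetric with $d=\sup_{f\in F}\|f\|_2<\infty$. Assume that $\|f\|_q\le L\|f\|_2$ and $\Pr(|f|\ge\|f\|_2/L)\ge2/3$ for every $f\in F$. Then, with constants depending only on $q$ and $L$,*
$$\mathbb E\sup_{f\in F}\Big|\sum_{i=1}^N\big(f^2(X_i)-\mathbb Ef^2\big)\Big|+\sqrt N\,d^2\ \sim\ \sqrt N\,d\,w_N(F)+\tau_N(F^2).$$

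**Proof.** The assumptions extend to the span of $F$. For $f,g\in F$ they imply that
$$\|f^2-g^2\|_{q/2}\sim\|f^2-g^2\|_2\sim\|f-g\|_2\|f+g\|_2,$$
so Theorem A applies to $F^2$. By the Sudakov–Fernique inequality, $w_N(F^2)\lesssim d\,w_N(F)$. For the reverse inequality, choose $f_0\in F$ with $\|f_0\|_2\ge2d/3$. The sum of any two members of $(3f_0+F)/4\subset F$ has norm at least $d/2$, so the same comparison gives $w_N(F^2)\gtrsim d\,w_N(F)$. It remains to use (2.1) and $d\lesssim w_N(F)$. ∎

## 5 The isomorphic profile

We begin with the estimate behind Theorem B.

**Theorem 5.1** *Let $p>1$, and let $H$ be a class of nonnegative functions with $\|h\|_p\le L$ for every $h\in H$. There is a constant $C_p$, depending only on $p$, for which*
$$\mathbb E\sup_{h\in H}\sum_{i=1}^Nh(X_i)\le C_p\big(NL+\tau_N(H)\big).\tag{5.1}$$
*Moreover, if $x=(\tau_N(H)+1)/N$ and $\kappa=(p-1)/(6(p+1))$, then*
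$$\mathbb E\sup_{h\in H}|P_Nh-\mathbb Eh|\le C_{p,L}(x+x^\kappa).\tag{5.2}$$

**Proof.** Put $p'=(1+p)/2$. Apply Theorem 3.1 with $q=p$, $\rho=p'$, trivial partitions, $\pi_A=0$ and $\delta_A=L$. Since $\rho>1$, we have $\Lambda\le C_pNL$, and (5.1) follows from (3.6).

If $x\ge1$, then (5.2) follows from (5.1). Otherwise put $M=x^{-1/6}$ and write $h=\min\{h,M\}+(h-M)_+$. By Lemma 2.3(2), neither operation increases $\tau$.

Since $\|(h-M)_+\|_{p'}\le L^{p/p'}M^{1-p/p'}\lesssim x^\kappa$, (5.1) with the exponent $p'$ gives
$$\mathbb E\sup_{h\in H}P_N(h-M)_++\sup_{h\in H}\mathbb E(h-M)_+\lesssim x^\kappa+x.$$

For the bounded part, let $Z=\{P_\sigma\min\{h,M\}/M:h\in H\}$. By Lemma 2.3, $\mathrm{vc}(Z,c_0u)\le\tau(P_\sigma H)/(c_0uM)$. Apply (2.2) with $u=M^{-2}$, and then Jensen's inequality and (2.1). The bounded part contributes at most a constant multiple of
$$M^{-1}+M^{3/2}\sqrt{x\log(2M^2)}+MN^{-1/2}\lesssim M^{-1}+M^2\sqrt x=2x^{1/6}\le2x^\kappa.\qquad∎$$

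**Proof of Theorem B.** The upper estimate on the positive process is (5.1). That process is at least $N\sup_h\mathbb Eh$ in expectation, and also at least $R_N(H)\ge\tau_N(H)$.

For the second claim, apply (5.2) to the normalized class, noting that $1/N\le(\theta+1/N)^\kappa$. All members of that class have mean $1$, so Lemma 2.3(1) and (2.1) give $\theta\le2\Delta_N(H,\lambda)$. ∎

**Proof of Theorem C.** For $u=f-f^*$ we have $\mathcal L_f=u^2+2\xi u$, and $\mathbb E\xi u\ge0$ by convexity. Hence the members of $Q_\lambda$ and of $\xi W_\lambda$ have means in $[0,1]$, and $\|h\|_{q/2}\le L^2$ on $Q_\lambda$. Put
$$D_Q(\lambda)=\mathbb E\sup_{h\in Q_\lambda}|P_Nh-\mathbb Eh|,\qquad D_W(\lambda)=\mathbb E\sup_{h\in\xi W_\lambda}|P_Nh-\mathbb Eh|.$$
We claim that
$$\max\{D_Q(4\lambda),D_W(4\lambda)\}\le4\Delta_N(\mathcal L_F,\lambda),\qquad\Delta_N(\mathcal L_F,\lambda)\le D_Q(\lambda)+2D_W(\lambda).\tag{5.3}$$

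The second inequality is the triangle inequality. For the first, let $\mathbb E\mathcal L_f\ge4\lambda$ and put $g=(f+f^*)/2\in F$. Then $\lambda\le\mathbb E\mathcal L_f/4\le\mathbb E\mathcal L_g\le\mathbb E\mathcal L_f/2$. Set
$$a=\frac{P_Nu^2-\mathbb Eu^2}{\mathbb E\mathcal L_f},\qquad a'=\frac{2(P_N\xi u-\mathbb E\xi u)}{\mathbb E\mathcal L_f}.$$
If $D$ bounds the relative errors $|P_N\mathcal L/\mathbb E\mathcal L-1|$ at both $f$ and $g$, then $|a+a'|\le D$ and $|a+2a'|\le2D$. Therefore $|a'|\le3D$ and $|a|\le4D$, which proves (5.3).

Every element of $W_\lambda-W_\lambda$ is a multiple of an element of $F-F$. By (1.2), the class $\xi W_\lambda$ is $(q,L^2)$-regular, and the Sudakov–Fernique inequality gives $w_N(\xi W_\lambda)\sim\|\xi\|_2w_N(W_\lambda)$. Theorem A, applied to the sample $(X_i,Y_i)$, yields
$$R_N(\xi W_\lambda)\sim\sqrt N\,\|\xi\|_2\,w_N(W_\lambda)+\tau_N(\xi W_\lambda).$$

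By (2.1) and Lemma 2.3(1), $\Phi_N(\lambda)\lesssim D_W(\lambda)+D_Q(\lambda)+N^{-1/2}$. In the other direction, $D_W(\lambda)\lesssim\Phi_N(\lambda)$ by (2.1), because $0\in W_\lambda$, and $D_Q(\lambda)$ is bounded by (5.2) with $p=q/2$. Both estimates now follow from (5.3). ∎

## 6 Sharpness

We first show that the moment assumption in Theorem A cannot be lowered to an $L_2$–$L_1$ equivalence.

**Proposition 6.1** *For every large $N$ there is a class $H$ with $\|h-h'\|_2\le2\|h-h'\|_1$ for all $h,h'\in H$, for which*
$$\sqrt N\,w_N(H)+\tau_N(H)\lesssim\sqrt{\log N}\quad\text{and}\quad R_N(H)\gtrsim\frac{\log N}{\log\log N}.$$

**Proof.** On $\{1,\dots,N\}\times\{-1,1\}^N$, with the uniform measure, let $h_k(j,r)=\mathbf 1_{\{j=k\}}+r_k/\sqrt N$ for $k\le N$. Differences of distinct functions have $L_2$ norm $2/\sqrt N$ and $L_1$ norm at least $1/\sqrt N$. In particular, $\sqrt N\,w_N(H)\lesssim\sqrt{\log N}$.

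A cube of side larger than $N^{-1/2}$ is shattered by the indicators. It is thus one-dimensional, and a branch contains at most one such cube. Every cube has dimension at most $\log_2N$, so the other cubes on a branch have total weight at most $2N^{-1/2}\log_2N$. Hence $\tau_N(H)\lesssim1$.

By Jensen's inequality, $R_N(H)\ge\mathbb E\max_k\sum_i\varepsilon_i\mathbf 1_{\{j_i=k\}}$. By the standard occupancy estimate, with high probability some $k$ is hit $\gtrsim\log N/\log\log N$ times, always with a positive sign. ∎

Next we return to the setting of [12]. An extremal cube at the level $\lambda$ has side $t\sim\sqrt\lambda$ and dimension proportional to $N$, so that $t^2\mathrm{vc}(P_\sigma F,t)\gtrsim N\lambda$. Without a skeleton, the isomorphic condition can fail although no cube of any dimension is that large.

**Proposition 6.2** *There is an absolute constant $L$ such that, for every integer $D\geq1$, there are $N$ and a convex, symmetric class $F$ with $\|f\|_{\psi_2}\le L\|f\|_2$ on its span, for which the following holds. With $\lambda=\sqrt D$ and with probability at least $0.9$,*
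$$\sup_{\{f\in F:\ \mathbb Ef^2\ge\lambda\}}\frac{P_Nf^2}{\mathbb Ef^2}\gtrsim\sqrt D\quad\text{and}\quad\sup_{t>0}t^2\,\mathrm{vc}(P_\sigma F,t)\lesssim\frac{N\lambda}{\sqrt D}.$$

**Proof.** Let $A=2^j$ with probability $4^{-j}$ for $1\le j\le D$, and $A=1$ otherwise. Given $A$, let $Z_1,\dots,Z_n$ be independent and symmetric, with $|Z_k|=A$ with probability $e^{-A^2}$ and $|Z_k|=1$ otherwise. Let $Z_0$ be an independent sign, and put
$$F=\Big\{a\sqrt\lambda\,Z_0+\sum_{k=1}^nx_kZ_k:\ |a|\le1,\ |x|_1\le1\Big\}.$$
Given $A$, the $Z_k$ have variances in $[1,2]$ and $\psi_2$ norms at most $2$. This gives the subgaussian estimate.

Choose $N\ge4^D$ so large that, with probability at least $0.95$, $\sum_iA_i^2\ge ND/2$ and $|\{i:A_i\ge t\}|\le3N/t^2$ for all $t>0$. Then choose $n$ so large that, with probability at least $0.95$, some $k$ satisfies $Z_{k,i}=Z_{0,i}A_i$ for all $i\le N$. For that $k$, the function $f=\sqrt\lambda Z_0+Z_k$ has $P_Nf^2\ge D/2$ and $\lambda\le\mathbb Ef^2\le3\lambda$.

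For $v\in P_\sigma F$ we have $|Z_{0,i}v_i-Z_{0,l}v_l|\le A_i+A_l$. Thus, if $\{i,l\}$ is $t$-shattered, then $\max\{A_i,A_l\}\ge t$. A $t$-shattered set with at least two elements therefore has at most $6N/t^2$ elements. For a single coordinate, $t^2\le(2^D+\sqrt\lambda)^2\lesssim N$. ∎

Finally, one might hope to replace the tree by a cube with unequal sides. Let $\operatorname{box}(V)$ be the supremum of $\sum_{i\in I}t_i$ over sets $I$ that are shattered as in (1.1), with the side $t_i$ in the coordinate $i$. By Lemma 2.3(3), using boxes in the upper estimate of Theorem A costs at most a factor of $\log_2(N+1)$. Almost all of this loss can occur.

**Proposition 6.3** *For every $q>2$ and every $N\geq N_0(q)$ there is a $(q,3)$-regular class $H$ such that $\sqrt N\,w_N(H)\lesssim1$ and $\operatorname{box}(P_\sigma H)\le3$ on every sample, while $R_N(H)\gtrsim\log N/\log\log N$.*

**Proof.** Put $M=\lceil\log^4N\rceil$, $m_j=M^j$ and $K=\lceil N^{3q}\rceil$. Let $D$ be the largest integer with $m_D\le\sqrt N$, so that $D\sim\log N/\log\log N$. For $1\le j\le D$, let $\Omega_j$ consist of $Km_j$ atoms of mass $1/(KN)$. Put the remaining mass on one more atom.

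A *path* is a sequence $(S_1,\dots,S_j)$ with $S_r\subset\Omega_r$ and $|S_r|\le m_r$. There are at most $2^{e_j}$ paths of length $j-1$, where $e_j=\lceil C_qm_{j-1}\log N\rceil$. To each such path $\omega$ assign an independent, uniformly random subset $O_\omega\subset\Omega_j$. Let $k=\lceil4\log_2(KN)\rceil$. With positive probability, for all $j$,

- (a) every $O_\omega$ contains at least a third of $\Omega_j$;
- (b) the sets of any $k$ distinct paths of length $j-1$ have fewer than $4e_j$ common atoms.

Indeed, (a) follows from Hoeffding's inequality, and (b) fails at the level $j$ with probability at most $2^{ke_j}(KN)^{4e_j}2^{-4ke_j}\le2^{-2ke_j}$. Fix such sets, and let
$$H_0=\Big\{\sum_{j=1}^Dm_j^{-1}\mathbf 1_{S_j}:\ (S_1,\dots,S_D)\text{ is a path and }S_j\subset O_{(S_1,\dots,S_{j-1})}\text{ for all }j\Big\}.$$

Suppose that a box of $P_\sigma H_0$ with positive sides uses $a_j$ atoms of $\Omega_j$. Then $a_j\le m_j$, and its weight is at most $\sum_ja_j/m_j$. Let $r$ be the first level, if there is one, with $a_r\ge k$. The levels before it contribute at most $2k/M$. For $j>r$, vary the signs on $\Omega_r$ while keeping those on $\Omega_j$ positive. This gives $k$ distinct paths whose sets contain the same $a_j$ atoms, so $a_j<4e_j$ by (b). Hence, for large $N$,
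$$\operatorname{box}(P_\sigma H_0)\le2k/M+1+4\sum_je_j/m_j\le2.$$

To bound $R_N(H_0)$ from below, choose the sets successively. Let $S_j$ consist of as many atoms of $O_{(S_1,\dots,S_{j-1})}$ as possible, up to $m_j$, that are hit exactly once and with a positive sign. Condition on the sample points in the earlier blocks and on their signs. With probability $1-o(1)$, at least $N/2$ points remain. By (a), each falls in the allowed set with a positive sign with probability at least $m_j/(6N)$. Repetitions in $\bigcup_j\Omega_j$ have probability at most $N/K$. Therefore $\mathbb E|S_j|\gtrsim m_j$, and $R_N(H_0)\gtrsim D$.

It remains to make the class regular. Enlarge the space by independent signs $(r_h)_{h\in H_0}$ and let $H=\{h+N^{-2}r_h:h\in H_0\}$. Since $\|h\|_q\le K^{-1/q}\le N^{-3}$ on $H_0$, differences of distinct members of $H$ have $L_q$ norm at most $4N^{-2}$ and $L_2$ norm at least $\sqrt2N^{-2}$. Thus $H$ is $(q,3)$-regular and $\sqrt N\,w_N(H)\lesssim1/N$. The perturbation changes $R_N$ and the weight of a box by at most $1/N$. ∎

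## References

[1] D. Bartl, S. Mendelson, Do we really need the Rademacher complexities?, arXiv:2502.15118.

[2] P. L. Bartlett, S. Mendelson, Empirical minimization, *Probab. Theory Related Fields* 135 (2006).

[3] W. Bednorz, R. Latała, On the boundedness of Bernoulli processes, *Ann. of Math.* 180 (2014).

[4] W. Bednorz, R. Martynek, The suprema of infinitely divisible processes, *Ann. Probab.* 50 (2022).

[5] O. Bousquet, S. Hanneke, S. Moran, R. van Handel, A. Yehudayoff, A theory of universal learning, *STOC* 2021.

[6] J. Elton, Sign-embeddings of $\ell_1^n$, *Trans. Amer. Math. Soc.* 279 (1983).

[7] E. Giné, J. Zinn, Some limit theorems for empirical processes, *Ann. Probab.* 12 (1984).

[8] M. Ledoux, M. Talagrand, *Probability in Banach Spaces*, Springer, 1991.

[9] N. Littlestone, M. Warmuth, Relating data compression and learnability, manuscript, 1986.

[10] J. Liu, I. Zadik, A Bayesian proof of the Bernoulli theorem, arXiv:2608.11031.

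[11] S. Mendelson, Learning without concentration, *J. ACM* 62 (2015).

[12] S. Mendelson, Oracle inequalities and the isomorphic method, preprint.

[13] S. Mendelson, G. Paouris, On generic chaining and the smallest singular value of random matrices with heavy tails, *J. Funct. Anal.* 262 (2012).

[14] S. Mendelson, R. Vershynin, Entropy and the combinatorial dimension, *Invent. Math.* 152 (2003).

[15] J. Park, H. T. Pham, On a conjecture of Talagrand on selector processes and a consequence on positive empirical processes, *Ann. of Math.* 199 (2024).

[16] M. Rudelson, R. Vershynin, Combinatorics of random processes and sections of convex bodies, *Ann. of Math.* 164 (2006).

[17] M. Talagrand, Donsker classes and random geometry, *Ann. Probab.* 15 (1987).

[18] M. Talagrand, Donsker classes of sets, *Probab. Theory Related Fields* 78 (1988).

[19] M. Talagrand, *Upper and Lower Bounds for Stochastic Processes*, second edition, Springer, 2021.
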